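# The Generalization Gain of Invariant Classifiers Can Be Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sokolić, Giryes, Sapiro and Rodrigues showed that invariance to $T$ transformations can lower a generalization bound for stable classifiers by a factor $\sqrt T$. Later analyses value invariance at a factor $T$ in sample size. We determine how large the gain can be for the worst-case error itself. A single horizontal flip of $N$-pixel images can reduce this error by a factor $e^{cN}$, even when the non-invariant classifier is granted a margin $\kappa$ times larger, for any $\kappa<\sqrt2$. More generally, let a finite orthogonal group have order $T$ and a fixed space of codimension $k$. Its largest gain is $e^{\Theta(k+\log T)}$ for $1<\kappa<\sqrt2$ and $\Theta(T)$ for $\kappa>\sqrt2$. At equal margins, the underlying ratio of packing numbers is always at most $T$ if and only if the group is generated by reflections. The exponential gain also occurs for the nearest-neighbour rule. The examples come from linear codes and the polynomial method.

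## 1 Introduction

A classifier that ignores label-preserving transformations of its input should need fewer training samples. The usual way to quantify this is to compare its *generalization error* (GE) with that of a classifier that lacks the invariance.

Sokolić et al. (2017) made this comparison for stable, that is, 1-Lipschitz, classifiers with a margin. Building on the robustness framework of Xu and Mannor (2012), they bounded the GE by the square root of a covering number over the sample size. Invariance replaces the input space by a base space. Their main conclusion is that invariance to $T$ transformations can improve the bound by a factor $\sqrt T$.

Later work refined this picture while keeping $T$ as the measure of the gain. Sannai et al. (2021) and Zhu et al. (2021) cover quotient spaces and samples. For kernel regression, Bietti et al. (2021) and Tahmasebi and Jegelka (2023) prove minimax rates in which a finite group multiplies the sample size by $T$. Sverdlov et al. (2026) show that the covering numbers of a space and of its quotient differ by a factor of at most $T$. No comparison of covering numbers at a common scale can therefore show more.

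Larger gaps are known for specially designed hypothesis classes. Shao et al. (2022) give a class whose VC-dimension collapses under a sign flip, because no invariant hypothesis in it ever predicts one of the two labels. Stable classifiers do not degenerate in this way, since the invariant ones include every 1-Lipschitz function on the quotient.

This paper asks how far the factor $\sqrt T$ can be improved in its original setting. We show that the answer is not bounded by any function of $T$, and we identify what governs it.

### 1.1 Contributions

Our main result is the following.

*Invariance to one horizontal flip can reduce the worst-case GE of stable classifiers by a factor exponential in the number of pixels. This order of growth is optimal.*

We also prove the following.

- Every finite orthogonal group can give a gain exponential in the number of dimensions that it moves. An upper bound matches this up to a constant in the exponent (Theorem 2).
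- The exponential gain survives when the non-invariant classifier has a margin $\kappa<\sqrt2$ times larger. The threshold $\sqrt2$ is sharp (Theorems 2 and 3).
- The factor $T$ is correct for all input spaces exactly when the group is generated by reflections. It also bounds the saving in samples, up to a constant, for invariant input distributions (Theorem 3).
- Adding flipped copies to the training set can reduce the sample complexity of the nearest-neighbour rule exponentially (Theorem 4).

## 2 Problem Statement

We first recall the setting. We then express the worst-case GE through packing numbers and define the gain.

### 2.1 Stable and Invariant Classifiers

Let $\mathcal T$ be a group of $T$ orthogonal maps of $\mathbb R^N$. An *input space* is a nonempty bounded set
$$\mathcal X=\mathcal T\times\mathcal X_0=\{tx:t\in\mathcal T,\ x\in\mathcal X_0\}.$$
We write $d$ for the Euclidean metric and put $d_{\mathcal T}(x,x')=\min_{t\in\mathcal T}\|tx-x'\|$.

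Two classes suffice for our examples, so labels are $y\in\{\pm1\}$. A classifier is a function $f:\mathbb R^N\to\mathbb R$, and it errs on $(x,y)$ if $yf(x)\le0$. It is *stable* if it is 1-Lipschitz, and *invariant* if $f(tx)=f(x)$ for all $t\in\mathcal T$. A stable invariant classifier is 1-Lipschitz for $d_{\mathcal T}$.

A two-output classifier $(f_1,f_2)$ of Sokolić et al. corresponds to $f=(f_1-f_2)/\sqrt2$. Their score is twice our margin $yf(x)$, which affects none of the ratios below.

**Definition 1.** A distribution $P$ on $\mathcal X\times\{\pm1\}$ is *$(\mathcal T,\gamma)$-separable* if some stable invariant $f$ has $yf(x)\ge\gamma$ almost surely. An algorithm is *$(\mathcal T,\gamma)$-stable* if it returns a stable invariant classifier with margin at least $\gamma$ on every training sample, whenever one exists.

On a separable distribution such an algorithm has zero empirical loss, so its GE is its error probability. The non-invariant notions are those of the trivial group, denoted by $\mathrm{id}$.

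### 2.2 Worst-Case Generalization Error

Fix $\mathcal X$ and consider $m\ge 1$ independent training samples. We use two quantities.

- $W_{\mathcal T}(\gamma,m)$ is the supremum of the expected GE over all $(\mathcal T,\gamma)$-stable algorithms and $(\mathcal T,\gamma)$-separable distributions. It is the best bound that follows from stability, invariance and margin.
- $L_{\mathcal T}(\gamma,m)$ is the minimax expected error of arbitrary algorithms over the same distributions.

A set is *$r$-separated* if its points are pairwise at distance at least $r$. The packing number $\mathcal M(\mathcal X;d_{\mathcal T},r)$ is the largest size of an $r$-separated subset of $\mathcal X$.

The next lemma is not new. It combines the leave-one-out argument for the missing mass (see Berend and Kontorovich, 2012; Maurer, 2022) with the lower bound of Ehrenfeucht et al. (1989).

**Lemma 1.** *Write $M(r)=\mathcal M(\mathcal X;d_{\mathcal T},r)$. Then*
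$$\frac{M(\gamma)-1}{e(m+1)}\le W_{\mathcal T}(\gamma,m)\le\frac{M(\gamma)}{m+1},\qquad \frac{M(2\gamma)-1}{2e(m+1)}\le L_{\mathcal T}(\gamma,m)\le\frac{M(2\gamma)}{m+1}.$$
*Each lower bound assumes that $m+1$ is at least the packing number in it. The nearest-neighbour rule for $d_{\mathcal T}$ satisfies the last upper bound.*

*Proof.* Let $U_{\mathcal T}(P,r,m)$ be the probability that a fresh input is at $d_{\mathcal T}$-distance at least $r$ from all training inputs. Among $m+1$ inputs, those at distance at least $r$ from all the others form an $r$-separated set. Exchangeability gives $U_{\mathcal T}(P,r,m)\le M(r)/(m+1)$.

Under a separable distribution, inputs with different labels are at least $2\gamma$ apart. The nearest-neighbour rule therefore has expected error at most $U_{\mathcal T}(P,2\gamma,m)$. Likewise, a $(\mathcal T,\gamma)$-stable algorithm is correct at distance less than $\gamma$ from the training inputs. This proves the upper bounds.

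Let $S_\pm$ be the two classes of training inputs. The classifier
$$f(x)=\big(\gamma-d_{\mathcal T}(x,S_+)\big)_+-\big(\gamma-d_{\mathcal T}(x,S_-)\big)_+\tag{1}$$
is invariant and has margin $\gamma$. It is stable because its two terms are 1-Lipschitz and never both nonzero. It errs on every input at distance at least $\gamma$ from the training inputs. Hence the largest expected GE of a $(\mathcal T,\gamma)$-stable algorithm on $P$ is exactly $U_{\mathcal T}(P,\gamma,m)$.

For the lower bounds, take a largest $r$-separated set. Give mass $1/(m+1)$ to all of its points but one, and the remaining mass to the last. The expected unseen mass is at least $(M(r)-1)/(e(m+1))$.

For $W_{\mathcal T}$, take $r=\gamma$ and label every point $+1$. For $L_{\mathcal T}$, take $r=2\gamma$ and choose the labels uniformly at random. Every labelling is separable by (1), and any algorithm errs on an unseen point with probability at least $1/2$. ∎

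### 2.3 The Gain from Invariance

We compare invariant classifiers of margin $\gamma$ with non-invariant classifiers of margin $\kappa\gamma$. Taking $\kappa>1$ favours the non-invariant classifier, and it excludes effects that depend on the exact value of the margin.

**Definition 2.** For $\kappa\ge1$, the *gain* of $\mathcal T$ is
$$G_\kappa(\mathcal T)=\sup_{\mathcal X,\gamma}\frac{\mathcal M(\mathcal X;d,\kappa\gamma)}{\mathcal M(\mathcal X;d_{\mathcal T},\gamma)}.$$

Suppose that both packing numbers lie between $2$ and $m+1$. By Lemma 1, their ratio is then within a factor $4e$ of each of
$$\frac{W_{\mathrm{id}}(\kappa\gamma,m)}{W_{\mathcal T}(\gamma,m)}\qquad\text{and}\qquad\frac{L_{\mathrm{id}}(\kappa\gamma/2,m)}{L_{\mathcal T}(\gamma/2,m)}.$$
One orbit of size $T$ and a small $\gamma$ show that $G_\kappa(\mathcal T)\ge T$.

## 3 Generalization Gain of Invariant Classifiers

We seek a base space whose points are far from one another, but in which every subset of non-negligible density contains a point close to the transformed copy of another. The following statement, proved in Section 5, supplies such spaces. The *weight* $\operatorname{wt}(w)$ of a vector is its number of nonzero coordinates.

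**Proposition 1.** *For every prime $p$ and every $\theta\in(1,2)$ there is $c>0$ with the following property. For all large $n$ there are an integer $r\ge1$, a set $\Sigma\subseteq\{0,1\}^n\subseteq\mathbb F_p^n$ of vectors of weight $r$, and a vector $\sigma\in\Sigma$, such that the code $C=\operatorname{span}_{\mathbb F_p}(\Sigma-\Sigma)$ satisfies:*

1. *every nonzero vector of $C$ has weight at least $\theta r$;*
2. *every $I\subseteq C$ with $|I|>e^{-cn}|C|$ contains distinct $u,v$ with $u-v+\sigma\in\Sigma$.*

We start with the horizontal flip of images of even width. After reordering the pixels, it exchanges the two halves of a vector.

**Theorem 1.** *Let $1\le\kappa<\sqrt2$, and let $\mathcal T$ consist of the identity and the horizontal flip. There is $c=c(\kappa)>0$ such that, for all large even $N$, there are $\gamma>0$ and a $\kappa\gamma$-separated set $\mathcal X_0\subseteq\{0,1\}^N$ with*
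$$\mathcal M(\mathcal T\times\mathcal X_0;d_{\mathcal T},\gamma)\le e^{-cN}|\mathcal X_0|.$$
*Consequently, there are a $(\mathcal T,\kappa\gamma)$-separable distribution and a sample size for which:*

- *every $(\mathcal T,\gamma)$-stable algorithm has expected GE at most $2e^{-cN}$;*
- *some $(\mathrm{id},\kappa\gamma)$-stable algorithm has GE at least $1/2$ on every training set.*

*Proof.* Apply Proposition 1 with $p=2$, $n=N/2$ and $\kappa^2<\theta<2$. Put $x(u)=(u,u+\sigma)$ and $\mathcal X_0=\{x(u):u\in C\}$. For the flip $t$,
$$\|x(u)-x(v)\|^2=2\operatorname{wt}(u-v),\qquad\|t\,x(u)-x(v)\|^2=2\operatorname{wt}(u-v+\sigma).$$
Set $\gamma^2=2\theta r/\kappa^2$, so that $\gamma^2>2r$. By property 1, $\mathcal X_0$ is $\kappa\gamma$-separated.

Consider a subset of $\mathcal T\times\mathcal X_0$ that is $\gamma$-separated for $d_{\mathcal T}$. Replace each of its points by a representative in $\mathcal X_0$. The resulting set contains no two points $x(u)\ne x(v)$ with $u-v+\sigma\in\Sigma$. By property 2 its size is at most $e^{-cn}|C|$. This proves the first claim after halving $c$.

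Now let $P$ be uniform on $\mathcal X_0\times\{+1\}$ and let $m=\lfloor|\mathcal X_0|/2\rfloor$. Lemma 1 gives the bound for invariant algorithms. The classifier (1), with $d$ and $\kappa\gamma$ in place of $d_{\mathcal T}$ and $\gamma$, errs on every unseen point. ∎

A general group need not contain a flip. To treat it, we convert Proposition 1 into a statement about rotations.

**Lemma 2.** *Let $p$ be a prime and $\zeta=e^{2\pi i/p}$. Let $0<s\le1-\cos(2\pi/p)$, $1<\theta<2$ and $0<\eta<1$, and put*
$$a=2(1-\eta)(1-e^{-s\theta}),\qquad b=2(1+\eta)\big(1-(\theta-1)e^{-s}\big).$$
*There is $c>0$ such that, for all large $D$, there is a nonempty finite set $Y\subset\mathbb C^D$, with $Y\subset\mathbb R^D$ if $p=2$, satisfying:*

1. *$1-\eta\le\|y\|^2\le1+\eta$ for all $y\in Y$;*
2. *$\|y-y'\|^2\ge a$ for distinct $y,y'\in Y$;*
3. *every subset of $Y$ with more than $e^{-cD}|Y|$ points contains distinct $y,y'$ with $\|\zeta y-y'\|^2\le b$.*

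*Proof.* Take $C$, $\Sigma$, $\sigma$ and $r$ from Proposition 1, and let $A$ be the support of $\sigma$. Choose real unit vectors $g_0,\dots,g_{p-1}$ with pairwise inner product $e^{-s/r}$. For $u\in C$ define the unit vector
$$\psi(u)=r^{-1/2}(\zeta^{u_i})_{i\in A}\otimes\bigotimes_{i\notin A}g_{u_i}.$$
Suppose that $w=u-v$ has weight $\alpha r$ on $A$ and weight $\beta r$ outside $A$. Then
$$\langle\psi(u),\psi(v)\rangle=e^{-s\beta}\,\frac1r\sum_{i\in A}\zeta^{w_i}.$$
If $w\ne0$, then $\alpha+\beta\ge\theta$. The real part is then at most $(1-s\alpha)e^{-s\beta}\le e^{-s\theta}$.

Suppose also that $w+\sigma\in\Sigma$. Then $w$ is a difference of two $0/1$ vectors of weight $r$. Hence $\alpha=\beta\in[\theta/2,1]$, and every nonzero entry of $w$ on $A$ equals $-1$. It follows that
$$\operatorname{Re}\langle\zeta\psi(u),\psi(v)\rangle=e^{-s\alpha}\big(\alpha+(1-\alpha)\cos(2\pi/p)\big)\ge(\theta-1)e^{-s}.$$

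It remains to reduce the dimension. The lemma of Johnson and Lindenstrauss (1984) states that, for any $B\ge2$ real vectors, some real matrix with $O(\eta^{-2}\log B)$ rows preserves all their squared norms up to factors $1\pm\eta$. Apply it to the real and imaginary parts of all vectors $\psi(u)$, $\psi(u)-\psi(v)$ and $\zeta\psi(u)-\psi(v)$.

There are at most $6p^{2n}$ such parts. Thus $D$ rows suffice if $n=\lfloor c'D\rfloor$ for a small constant $c'$. A real matrix commutes with multiplication by $\zeta$, so the image $Y$ of $\psi(C)$ has all three properties. ∎

**Theorem 2.** *For every $\kappa\in[1,\sqrt2)$ there is $c=c(\kappa)>0$ with the following property. If $\mathcal T$ is any finite orthogonal group of order $T$ whose fixed space has codimension $k$, then*
$$G_\kappa(\mathcal T)\ge\max\{T,e^{ck}\}.$$
*Conversely,*
$$G_1(\mathcal T)\le3^NT,\qquad G_\kappa(\mathcal T)\le\Big(5+\frac4{\sqrt{\kappa^2-1}}\Big)^kT\quad\text{for }\kappa>1.$$
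*In particular, $\log G_\kappa(\mathcal T)=\Theta(k+\log T)$ for $1<\kappa<\sqrt2$, with constants that depend only on $\kappa$.*

*Proof.* Let $E$ be the orthogonal complement of the fixed space, so that $\dim E=k$.

*Lower bound.* Since $G_\kappa\ge T\ge2$ when $k\ge1$, it suffices to treat large $k$.

In Lemma 2, the ratio $a/b$ tends to $1+e^{-s}$ as $\theta\to2$ and $\eta\to0$. For each prime $p$ we can therefore fix parameters for which the resulting values $a_p,b_p$ satisfy
$$\gamma_p:=\sqrt{a_p}/\kappa>\sqrt{b_p}.$$
Fix $\delta\in(0,1)$ with $\sqrt{b_2}+2\delta<\gamma_2$, and put $B=\pi/\delta$.

The average of $\operatorname{tr}(t|_E)$ over $t\in\mathcal T$ is zero. Some $t_1\in\mathcal T$ therefore has nonpositive trace on $E$, and so has at least $k/2$ eigenvalues different from $1$, counted with multiplicity. These are roots of unity. We distinguish two cases.

Suppose first that at least $k/4$ of them have order less than $B$. There are fewer than $B^2$ such roots of unity, so one of them has multiplicity $D\ge k/(4B^2)$. Some power of it equals $\zeta=e^{2\pi i/p}$ for a prime $p<B$. The same power $t$ of $t_1$ acts as multiplication by $\zeta$ on an isometric copy of $\mathbb C^D$, or of $\mathbb R^D$ if $p=2$.

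Place the set $Y$ of Lemma 2 in this copy and take $\mathcal X=\mathcal T\times Y$. Properties 2 and 3 give
$$\mathcal M(\mathcal X;d,\kappa\gamma_p)\ge|Y|,\qquad\mathcal M(\mathcal X;d_{\mathcal T},\gamma_p)\le e^{-cD}|Y|.\tag{2}$$

Otherwise, at least $k/4$ eigenvalues have order at least $B$. For a root of unity of order $o\ge B$, at least $\lfloor o\delta/\pi\rfloor\ge o\delta/(2\pi)$ of its $o$ powers lie within distance $\delta$ of $-1$. By averaging, some power $t$ of $t_1$ has $D\ge\delta k/(8\pi)$ eigenvalues within distance $\delta$ of $-1$.

On the corresponding real invariant subspace, $\|ty+y\|\le\delta\|y\|$. Place there the set $Y$ of Lemma 2 for $p=2$. A pair as in property 3 satisfies $\|ty-y'\|\le\sqrt{b_2}+2\delta<\gamma_2$, so (2) holds again.

Only primes below $B$ occur, and in both cases $D/k$ is bounded below in terms of $\kappa$. This proves the lower bound.

*Upper bound for $\kappa=1$.* A maximal $\gamma$-separated set for $d_{\mathcal T}$ shows that
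$$\mathcal X\text{ is covered by }T\cdot\mathcal M(\mathcal X;d_{\mathcal T},\gamma)\text{ open Euclidean balls of radius }\gamma.\tag{3}$$
By comparing volumes, each ball contains at most $3^N$ points of a $\gamma$-separated set.

*Upper bound for $\kappa>1$.* Let $Y\subseteq\mathcal X$ be $\kappa\gamma$-separated for $d$, and put $\epsilon=\frac12\sqrt{\kappa^2-1}$. Among the projections of $Y$ to $E$, choose a maximal set $Z$ that is $\epsilon\gamma$-separated for $d_{\mathcal T}$. Join distinct $z,z'\in Z$ when $d_{\mathcal T}(z,z')<(1+2\epsilon)\gamma$.

A vertex and its neighbours have $\epsilon\gamma$-separated representatives in one ball of radius $(1+2\epsilon)\gamma$ in $E$. There are at most $(5+2/\epsilon)^k$ of these, so the graph has a proper colouring with at most that many colours.

Assign to each $y\in Y$ a pair $(t,z)\in\mathcal T\times Z$ such that the projection of $y$ is within $\epsilon\gamma$ of $tz$. Partition $Y$ according to $t$ and the colour of $z$. Consider two points in one part.

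- If they are assigned different $z$, their projections to $E$ are at $d_{\mathcal T}$-distance at least $\gamma$.
- If they are assigned the same $z$, those projections are within $2\epsilon\gamma$ of each other. Their projections to the fixed space are then at distance at least $\gamma\sqrt{\kappa^2-4\epsilon^2}=\gamma$.

Each part is therefore $\gamma$-separated for $d_{\mathcal T}$, and the bound follows. ∎

We next identify three situations in which the order of the group does control the gain. Part 1 uses the classical argument of Rankin (1955). The geometric fact behind the "if" direction of part 2 is also used by Mixon and Packer (2023).

**Theorem 3.** *Let $\mathcal T$ be a finite orthogonal group of order $T$.*

1. *We have $G_{\sqrt2}(\mathcal T)\le(N+1)T$, and $G_\kappa(\mathcal T)\le\kappa^2T/(\kappa^2-2)$ for $\kappa>\sqrt2$.*
2. *We have $G_1(\mathcal T)=T$ if and only if $\mathcal T$ is generated by reflections in hyperplanes.*
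3. *Let $P$ be $(\mathcal T,\gamma)$-separable, with a $\mathcal T$-invariant input distribution. Then the worst-case expected GEs on $P$ satisfy*
$$U_{\mathrm{id}}(P,\gamma,2Tm)\le U_{\mathcal T}(P,\gamma,m)+e^{-m}.$$

*Proof.* *Part 1.* Let $x_1,\dots,x_J$ be $\kappa\gamma$-separated points in an open ball of radius $\gamma$, which we centre at the origin. For $\kappa=\sqrt2$ their pairwise inner products are negative, so $J\le N+1$. For $\kappa>\sqrt2$,
$$J(J-1)\kappa^2\gamma^2\le\sum_{i,j}\|x_i-x_j\|^2\le2J^2\gamma^2,$$
so $J\le\kappa^2/(\kappa^2-2)$. Now apply (3).

*Part 2.* We use two facts about a finite reflection group (Humphreys, 1990, §1.12). It permutes its chambers simply transitively. Moreover, $\langle tx,x'\rangle\le\langle x,x'\rangle$ for every group element $t$ whenever $x,x'$ lie in one closed chamber.

If $\mathcal T$ is generated by reflections, then $d=d_{\mathcal T}$ on each of its $T$ closed chambers. These cover $\mathbb R^N$, so $G_1(\mathcal T)\le T$.

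Otherwise, the reflections in $\mathcal T$ generate a proper subgroup. It has fewer than $T$ chambers, and $\mathcal T$ permutes them. Hence some $t\ne\mathrm{id}$ preserves an open chamber. In that chamber, the points with nontrivial stabilizer lie in finitely many subspaces of codimension at least two. There is thus a polygonal path from some $x$ to $tx$ that avoids these points.

The $\mathcal T$-images of the path form a finite graph on which $\mathcal T$ acts freely. The quotient graph has a closed walk whose lift is not closed, and therefore a simple cycle whose lift is not closed. The preimage of this cycle consists of $T/o$ disjoint simple closed curves, each covering the cycle $o\ge2$ times. Round their corners equivariantly, so that the curves are $C^1$.

Place an odd number $J$ of points on the quotient cycle, at equal arc distance $\ell$. Let $\mathcal X$ be their preimage and put $\gamma=3\ell/2$. For large $J$, two distinct points of $\mathcal X$ are at distance less than $\gamma$ exactly when they are consecutive on one curve. Therefore
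$$\mathcal M(\mathcal X;d,\gamma)=\frac To\Big\lfloor\frac{oJ}2\Big\rfloor>T\,\frac{J-1}2=T\cdot\mathcal M(\mathcal X;d_{\mathcal T},\gamma).$$

*Part 3.* Let $\mu(x)$ be the mass of the open Euclidean ball of radius $\gamma$ about $x$. By invariance, the corresponding $d_{\mathcal T}$-ball has mass at most $T\mu(x)$. Hence
$$U_{\mathrm{id}}(P,\gamma,2Tm)\le\mathbb E\,e^{-2Tm\mu(x)},\qquad U_{\mathcal T}(P,\gamma,m)\ge\mathbb E\,(1-T\mu(x))_+^m.$$
If $T\mu\le1/2$, then $e^{-2T\mu}\le1-T\mu$. Otherwise $e^{-2Tm\mu}\le e^{-m}$. ∎

**Remark 1.** For a group of bounded order that moves a constant fraction of the dimensions, the gain has a sharp transition. It is $e^{\Theta(N)}$ for $1\le\kappa<\sqrt2$, at most linear in $N$ for $\kappa=\sqrt2$, and bounded for $\kappa>\sqrt2$. Throughout, the covering numbers of the input space and the base space at a common scale differ by a factor of at most $T$.

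### 3.1 Illustration

The effect is already visible for the $16\times16$ images considered by Sokolić et al. The images that change sign under a horizontal flip form a space of dimension $128$. Let $\mathcal X_0$ consist of the $129$ unit vertices of a regular simplex centred at the origin of this space.

Distinct vertices have $d^2=2+\frac1{64}$ and $d_{\mathcal T}^2=2-\frac1{64}$. At $\gamma=\sqrt2$ the ratio of packing numbers is at least $129$, although $T=2$. This example is only linear in $N$, and it tolerates almost no change of margin. Theorem 1 removes both limitations.

The translation, rotation and trans-rotation sets of Sokolić et al. are groups with $T\le4N$ and $k\ge N/2$. By Theorem 2, each has gain $e^{\Theta(N)}$ for every $\kappa\in[1,\sqrt2)$. In contrast, the group of all pixel permutations is generated by reflections, so its gain is exactly its order $N!$.

## 4 Invariant Nearest-Neighbour Classifiers

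The quantity $W_{\mathrm{id}}$ refers to the worst stable algorithm. We now show the same separation for a standard algorithm on a fixed two-class task.

The nearest-neighbour rule is the sign of $\frac12(d(x,S_-)-d(x,S_+))$. This is a stable classifier of maximal margin (von Luxburg and Bousquet, 2004). Training it on the augmented set, which includes the flipped copy of every sample, amounts to replacing $d$ by $d_{\mathcal T}$.

**Theorem 4.** *There is $c>0$ such that, for all large even $N$, there are an integer $M\ge e^{cN}$ and a distribution on $\mathbb R^N\times\{\pm1\}$ with flip-invariant labels for which:*

- *the nearest-neighbour rule has error at least $1/4$ on every training set of size $m\le M/2$;*
- *with flip augmentation, its expected error is at most $2e^{-cN}M/(m+1)$ for every $m$.*

*Proof.* Apply Lemma 2 with $p=2$, $s=1/2$, $\theta=1.9$, $\eta=0.01$ and $D=N/2$. Then $a>1.2$ and $b<0.92$. Place $Y$ in the subspace on which the flip acts as $-1$, and put $M=|Y|$. Property 3, applied to a single point, gives $M\ge e^{cD}$.

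Let $P$ put mass $1/2$ on the zero image, with label $-1$, and spread mass $1/2$ uniformly over $Y$, with label $+1$.

If the training set omits the zero image, that image is misclassified and the error is at least $1/2$. Otherwise, every unseen $y\in Y$ is misclassified. Indeed, $\|y\|^2\le1.01$, while all other points of $Y$ are at squared distance more than $1.2$ from $y$. For $m\le M/2$ the error is then at least $1/4$.

Now put $2\gamma=\sqrt{0.95}$ and $\mathcal X=Y\cup(-Y)\cup\{0\}$. The classifier $\|x\|-\gamma$ shows that $P$ is $(\mathcal T,\gamma)$-separable. By property 3,
$$\mathcal M(\mathcal X;d_{\mathcal T},2\gamma)\le e^{-cD}M+1\le2e^{-cD}M.$$
Lemma 1 completes the proof, after halving $c$. ∎

## 5 Construction of the Codes

We prove Proposition 1 in three steps. We first construct a large space of algebraic functions with few zeros. We then turn it into a code with property 1. Finally, the polynomial method selects $\sigma$ and gives property 2. Notation in this section is independent of Sections 2–4, apart from that of Proposition 1.

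### 5.1 Functions with Few Zeros

We use the Drinfeld modules behind the towers of Bassa et al. (2015). The use of products of reciprocals of torsion points follows Pink and Schieder (2014) and Pink (2021). For basic facts about function fields, see Stichtenoth (2009).

**Lemma 3.** *Let $h$ be a power of a prime $p$, let $\nu\ge2$, and put $q=h^\nu$ and $Q=h^{\nu-1}$. There is a sequence of integers $J_j\to\infty$ with $J_{j+1}\le q^\nu J_j$ and the following property. For each $J=J_j$ there are a function field over $\mathbb F_q$, a set of $J$ places of degree one, and an $\mathbb F_q$-space $V$ of functions regular at these places, such that:*

1. *$\dim V\ge J/q^\nu$;*
2. *for every integer $e\ge1$, each nonzero $\mathbb F_q$-linear combination of $e$-th powers of elements of $V$ vanishes at no more than $e\nu J/(Q-1)$ of these places.*

*Proof.* Over $K_0=\mathbb F_q(\xi)$, consider the $\mathbb F_h$-linear polynomial
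$$\varphi(X)=X+\xi X^Q-X^q.$$
Its $j$-fold composite $\varphi^j$ has derivative $1$ and leading coefficient $\pm1$. Let $\Lambda_j$ be the set of roots of $\varphi^j$, an $\mathbb F_h$-space of dimension $j\nu$. The field $K_j=K_0(\Lambda_j)$ is Galois over $K_0$.

We have $[K_1:K_0]\le|\mathrm{GL}_\nu(\mathbb F_h)|\le q^\nu$. For $j\ge2$, the map $\tau\mapsto\tau-\mathrm{id}$ embeds $\operatorname{Gal}(K_j/K_{j-1})$ in the additive group $\operatorname{Hom}_{\mathbb F_h}(\Lambda_j/\Lambda_{j-1},\Lambda_1)$. Hence $[K_j:K_{j-1}]\le q^\nu$, and $\operatorname{Gal}(K_j/K_1)$ is a $p$-group.

*The places.* The polynomial $\varphi^j$ remains separable modulo $\xi$. Thus $\xi=0$ is unramified in $K_j$, and reduction at any place above it is injective on $\Lambda_j$. The Frobenius automorphism $\rho$ of such a place satisfies $\rho\lambda\equiv\lambda^q\equiv\lambda-\varphi(\lambda)$. By injectivity,
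$$\rho\lambda=\lambda-\varphi(\lambda)\qquad\text{for all }\lambda\in\Lambda_j.$$

So $\rho$ is the same for all these places, and is therefore central. It fixes $K_1$. Its order is at most $pj$, because $(1-\varphi)^{p^i}=1-\varphi^{p^i}$.

Let $F_j$ be the fixed field of $\rho$ and put $J_j=[F_j:K_0]$. The place $\xi=0$ splits in $F_j$ into $J_j$ places of degree one. The order of $\rho$ does not decrease with $j$, so $J_{j+1}\le q^\nu J_j$.

*Growth.* Fix an absolute value on $K_j$ with $|\xi|>1$. The Newton polygon of $\varphi$ gives a root $\lambda_1$ with $|\lambda_1|=|\xi|^{v_1}$, where $v_1=1/(q-Q)$.

Suppose that $|\lambda_i|=|\xi|^{v_i}$ with $-1/(Q-1)<v_i<1$. The Newton polygon of $\varphi(X)-\lambda_i$ has a segment joining the constant term to $\xi X^Q$. It gives a root $\lambda_{i+1}$ with $v_{i+1}=(v_i-1)/Q$, which lies in the same interval.

The denominator of $v_j$ is divisible by $Q^j$. The ramification index is thus at least $Q^j$, and $J_j\ge Q^j/(pj)\to\infty$.

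*The space $V$.* Fix an $\mathbb F_h$-basis $a_1,\dots,a_\nu$ of $\Lambda_1$. Let $\Omega$ be the set of tuples $(\lambda_1,\dots,\lambda_\nu)$ with $\varphi^{j-1}(\lambda_i)=a_i$ for all $i$. The polynomial $\varphi^{j-1}(X)-a_i$ has linear coefficient $1$, so the reciprocals of its roots sum to $1/a_i$. Consequently,
$$\sum_{\Omega}\frac1{\lambda_1\cdots\lambda_\nu}=\frac1{a_1\cdots a_\nu}\ne0.$$

Each tuple in $\Omega$, together with its images under the powers of $\varphi$, spans $\Lambda_j$. Hence $\operatorname{Gal}(K_j/K_1)$ acts freely on $\Omega$, and the left side is a sum of traces to $K_1$. Some term therefore has nonzero trace to $K_1$. Let $\omega$ be the trace of this term to $F_j$.

The group $H=\operatorname{Gal}(F_j/K_1)$ is a $p$-group. Every nonzero left ideal of $\mathbb F_q[H]$ thus has a nonzero $H$-fixed vector, and so contains $\sum_{\tau\in H}\tau$. This element does not annihilate $\omega$. The annihilator of $\omega$ is therefore zero, and $V=\mathbb F_q[H]\,\omega$ has dimension $|H|\ge J_j/q^\nu$.

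*Zeros.* At every place of $K_j$, each nonzero $\lambda\in\Lambda_j$ satisfies
$$|1/\lambda|\le\max(1,|\xi|)^{1/(Q-1)}.$$
Otherwise the linear term of $\varphi(\lambda)$ dominates, so $|\varphi(\lambda)|=|\lambda|$. Iterating contradicts $\varphi^j(\lambda)=0$.

Elements of $V$ are linear combinations of products of $\nu$ such reciprocals. A combination of their $e$-th powers thus has pole divisor at most $e\nu/(Q-1)$ times the pole divisor of $\xi$. The latter has degree $J_j$ in $F_j$. A nonzero function has as many zeros as poles, which proves property 2. ∎

### 5.2 Many Light Vectors in One Coset

Codes with many light vectors in one coset were introduced by Dumer et al. (2003). The next proof uses the tensor-square idea of Austrin and Khot (2014) and Micciancio (2014). Its treatment of Frobenius powers follows Randriambololona (2013).

**Lemma 4.** *For every prime $p$ and every $\theta\in(1,2)$ there is $a>0$ such that, for all large $n$, there is a set $\Sigma\subseteq\{0,1\}^n$ of at least $e^{an}$ vectors of a common weight $r\ge1$ for which every nonzero vector of $\operatorname{span}_{\mathbb F_p}(\Sigma-\Sigma)$ has weight at least $\theta r$.*

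*Proof.* Choose a power $h$ of $p$ with $2(1-1/h)>\theta$. With $q$ and $Q$ as in Lemma 3, put
$$e_0=2hq\,h^{-\nu/(2h)},\qquad\epsilon=\frac{e_0\nu}{Q-1}\le4h^2\nu\,h^{-\nu/(2h)}.$$
Choose $\nu$ so large that $2(1-1/h)(1-\epsilon)\ge\theta$. In particular, $\epsilon<1$ and $1\le e_0<q-1$. Take $V$ and the $J$ places from Lemma 3.

There are $hq$ maps $\ell:\mathbb F_q\to\mathbb F_h$ that are affine over $\mathbb F_h$. For each of them, let $b_\ell=1-\ell^{h-1}$ be the indicator of its zero set. For $g\in V$ define a $0/1$ vector by
$$\sigma_g(\mathfrak p,\ell,\ell')=b_\ell(g(\mathfrak p))\,b_{\ell'}(g(\mathfrak p)),$$
where $\mathfrak p$ ranges over the $J$ places. We call the coordinates with a given $\mathfrak p$ a *block*.

Each $\sigma_g$ has length $J(hq)^2$, and exactly a fraction $h^{-2}$ of its entries equal $1$. It determines all the values $g(\mathfrak p)$, and hence determines $g$ by Lemma 3 with $e=1$. The set $\Sigma=\{\sigma_g:g\in V\}$ therefore has at least $q^{J/q^\nu}$ elements. Consecutive values of $J$ have bounded ratio, so padding with zeros gives exponential size for every large length $n$.

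Let $w=\sum_gc_g\sigma_g$ be nonzero, with $c_g\in\mathbb F_p$ and $\sum_gc_g=0$. We show that at least $(1-\epsilon)J$ blocks of $w$ are nonzero, and that every nonzero block has relative weight at least $2(1-1/h)h^{-2}$. Together these claims prove the lemma.

*Most blocks are nonzero.* Let $\mathcal R$ be the $\mathbb F_q$-span of the functions $b_\ell b_{\ell'}$ on $\mathbb F_q$. The block at $\mathfrak p$ is nonzero exactly when the functional $R\mapsto\sum_gc_gR(g(\mathfrak p))$ is nonzero on $\mathcal R$. This functional vanishes on constants.

Each $\ell(z)$ is a combination of $1$ and the powers $z^{h^i}$. Every element of $\mathcal R$ is thus a combination of $1$ and monomials
$$z^{h^{i_1}+\dots+h^{i_t}},\qquad1\le t\le2h,$$
whose indices may be read modulo $\nu$. Any such tuple of indices leaves a cyclic gap of length at least $\nu/(2h)$. After rotating the indices, the monomial takes the form $(z^e)^{h^i}$ with $1\le e\le e_0$.

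Since $e_0<q-1$, the constant and the distinct monomial functions above transform by distinct characters under the substitutions $z\mapsto cz$, $c\in\mathbb F_q^*$. These substitutions preserve $\mathcal R$. Hence $\mathcal R$ is spanned by those of these functions that it contains.

As $w\ne0$, the functional at some place is nonzero on some $(z^e)^{h^i}\in\mathcal R$. At any place $\mathfrak p$, its value on this monomial is $S(\mathfrak p)^{h^i}$, where $S=\sum_gc_gg^e$. Thus $S\ne0$. By Lemma 3, $S$ vanishes at no more than $\epsilon J$ places, and all other blocks are nonzero.

*Nonzero blocks are heavy.* A block is a symmetric matrix $B(\ell,\ell')$. Since $b_0=1$ and $b_\ell^2=b_\ell$, it satisfies $B(0,0)=0$ and $B(\ell,\ell)=B(\ell,0)$. If $B=c\,vv^{\mathsf T}$ with $c\ne0$, the first identity gives $v_0=0$ and the second then gives $v=0$. A nonzero block therefore has rank at least two.

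Each row and column of $B$ is a polynomial of degree at most $h-1$ in the $\nu+1$ coefficients of an affine map. We apply the footprint bound (Geil and Høholdt, 2000). Fix a monomial order, and call a monomial *reduced* if all its exponents are below $h$. The bound says that a family of polynomials has at most as many common zeros in $\mathbb F_h^{\nu+1}$ as there are reduced monomials divisible by none of its leading monomials.

A monomial with exponents $a_i$, where $\sum_ia_i\le h-1$, divides a fraction $\prod_i(1-a_i/h)$ of the reduced monomials. This fraction is always at least $1/h$. It is at least $2(h-1)/h^2$ unless the monomial is the $(h-1)$-th power of one variable. For two distinct such powers, the fraction divisible by at least one of them is $(2h-1)/h^2$.

The column space of a nonzero block contains two polynomials with distinct leading monomials. At least a fraction $2(h-1)/h^2$ of the rows are therefore nonzero. In each nonzero row, at least a fraction $1/h$ of the entries are nonzero. This proves the second claim. ∎

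### 5.3 Choice of the Shift

The last step applies to any exponentially large set. It uses the rank argument of Croot et al. (2017) and Ellenberg and Gijswijt (2017), which Green (2017) adapted to forbidden differences.

**Lemma 5.** *For every prime $p$ and every $a>0$ there is $c>0$ such that the following holds for all large $n$. Let $\Sigma\subseteq\mathbb F_p^n$ have at least $e^{an}$ elements, and let $C=\operatorname{span}(\Sigma-\Sigma)$. Then there is $\sigma\in\Sigma$ such that every $I\subseteq C$ with $|I|>e^{-cn}|C|$ contains distinct $u,v$ with $u-v+\sigma\in\Sigma$.*

*Proof.* Choose $b>0$ so small that $\binom{n+j}j<e^{an}$ for $j=\lfloor bn\rfloor$. By counting dimensions, there is a nonzero function $F:\mathbb F_p^n\to\mathbb F_p$, supported on $\Sigma$, with $\sum_sF(s)R(s)=0$ for every polynomial $R$ of degree at most $j$. Write
$$F(x)=\sum_sF(s)\prod_{i=1}^n\big(1-(x_i-s_i)^{p-1}\big).$$
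In the product, a monomial in $x$ of degree at least $(p-1)n-j$ has a coefficient of degree at most $j$ in $s$. Such terms vanish on summation, so $\deg F<(p-1)n-j$. Choose $\sigma$ with $F(\sigma)\ne0$.

Suppose that $I\subseteq C$ contains no pair as in the statement. Let $C'$ be a linear complement of $C$ and put $I'=I+C'$. The relation $u-v+\sigma\in\Sigma$ implies $u-v\in C$, so $I'$ contains no such pair either. The matrix $\big(F(u-v+\sigma)\big)_{u,v\in I'}$ is therefore diagonal, with rank $|I'|$.

Every monomial of $F(u-v+\sigma)$ has degree at most $((p-1)n-j)/2$ in $u$ or in $v$. The rank is thus at most twice the number of vectors in $\{0,\dots,p-1\}^n$ whose sum is at most this value. Hoeffding's inequality gives
$$\frac{|I|}{|C|}=\frac{|I'|}{p^n}\le2\exp\Big(-\frac{j^2}{2(p-1)^2n}\Big).$$
For a suitable $c>0$ and all large $n$, the right side is at most $e^{-cn}$. ∎

Lemmas 4 and 5 together prove Proposition 1.

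## 6 Discussion and Conclusion

The number of transformations does not bound the benefit of invariance for stable classifiers. For every finite orthogonal group and every margin ratio strictly between $1$ and $\sqrt2$, the logarithm of the largest gain has order $k+\log T$. The additional gain arises because transformed training samples can lie much closer to a test input than any untransformed sample does. By Theorem 3, a saving in samples of this size requires an input distribution that is not itself invariant, although the labels are.

The results have limits. They concern worst-case input spaces, and the constants $c$ from our construction are very small, so they do not predict gains on natural images. They compare classes of stable algorithms, minimax rates, and two versions of the nearest-neighbour rule. They do not exclude a learner that discovers the symmetry from data.

Two quantitative questions remain open. We do not know the optimal exponent $c(\kappa)$, even for one flip. We also do not know whether the gain of a flip is unbounded at exactly $\kappa=\sqrt2$.
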